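# When Non-Steady-State Data Beat a Step Test: An Arcsine Law for Learning Steady-State Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based controllers need the steady-state gain of the plant, and this gain can be computed from trajectories that never settle. This paper determines when doing so is more accurate than a step test. For single-input plants under a first-order autoregressive disturbance, the answer depends on one angle, $\Phi=\sum_l\operatorname{Re}\arcsin(\tau_l/\tau_w)$, built from the time constants of the plant and of the disturbance. In the small-noise limit, the step test is optimal if and only if $\Phi\ge\pi/2$. Otherwise, the best experiment consists of explicit sinusoids and multiplies the mean-square error by exactly $\sin^2\Phi$. With $m$ inputs, the step test is suboptimal whenever $\Phi<m\pi/2$, and this constant is sharp. For a random-walk disturbance and any number of inputs, the smallest noise amplification equals the sum of the plant's time constants. The limits apply to all estimators and to experiments that use feedback.

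## I. Introduction

Gradient-based feedback controllers steer a stable plant to an optimal operating point using only its steady-state gain $G$ [3]. The traditional way to measure $G$ is a step test: hold the input constant, wait, and average the output. Bianchin, Vaquero, Cortés, and Dall'Anese [1] showed that waiting is unnecessary. They obtain $G$ by multiplying the recorded outputs by a matrix $M$ that solves two linear equations in the data. One version of their formula uses raw samples, and a second uses differenced samples to cancel a constant disturbance. Their simulations show an error that grows as the disturbance varies faster, and they leave non-constant disturbances for future work.

Without noise, every admissible input and every solution $M$ give the same answer. With noise, the size of $M$ determines the error. We therefore ask: *how small can $M$ be made, and is it ever better to measure a steady-state gain away from steady state?* A constant input probes exactly the frequency of interest, but a slow disturbance is strongest at that frequency. An oscillating input avoids the disturbance, but requires extrapolation through unknown dynamics. We resolve this trade-off in closed form.

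**Related Work.** The follow-up [2] characterizes the error of the formula in [1] for a given noisy data set. Frequency-response values are computed from non-steady-state data in [5], [6], and a quantitative version of the fundamental lemma [4] is given in [7]. Recent work on experiment design treats the shortest experiments for identification [8] and for robust stabilization [9].

Classical input design expresses the best attainable variance as the value of a convex program [11], [12], and instance-optimal rates for adaptive experiments take a similar variational form [13]. The closest earlier result is that, in white noise, a constant input is optimal for the static gain and makes its variance insensitive to the model order; see [14]. To our knowledge, neither the point at which this optimality ends nor the optimal accuracy beyond that point has been determined.

Several of our tools are classical. Lemma IV.2 is a trajectory version of Elfving's theorem [10]. The single-input extremal functions are Chebyshev–Markov rational functions [15]. For one input, the inequality dual to Theorem IV.3 is a rational Bernstein inequality [16], and the spectral construction in its proof follows an idea of Clark [17]. The statistical lower bound uses van Trees' method [21].

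**Contributions.** First, we prove an arcsine law for the optimal noise amplification. It is an equality for one input, with an explicit optimal experiment, and a sharp upper bound for several inputs (Theorem IV.1). Second, we find the exact optimum for the differenced formula of [1] with any number of inputs (Theorem IV.3). Third, we show that these values govern the local minimax error over all estimators and feedback experiments (Theorem IV.4).

## II. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X^*$ for the conjugate transpose, and $X^\dagger$ for the pseudoinverse. Vertical stacking is written $[X;Y]$. For a discrete-time transfer matrix $W$, we set $\|W\|_\infty=\max_{|\zeta|=1}\|W(\zeta)\|$.

**Time Constants.** The time constant of a pole $a$ with $|a|<1$ is
$$\tau(a):=\frac{1+a}{2(1-a)}.$$
It has positive real part, and $\tau(e^{-1/t})=t+O(1/t)$ for large $t$. For $\operatorname{Re}t>0$, define the continuous function
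$$\chi(t):=\arcsin\frac{|1+t|-|1-t|}{2}\in(0,\pi/2].$$
It equals $\pi/2$ on $[1,\infty)$. Elsewhere it equals $\operatorname{Re}\arcsin t$, because $|1\pm\sin(x+\mathrm iy)|=\cosh y\pm\sin x$.

**Lossless Systems and Angles.** The next lemma combines spectral factorization [18, Ch. 13] with the Blaschke–Potapov factorization of rectangular lossless matrices [19], written for the half-plane.

**Lemma II.1 (Lossless Embedding).** Let $F(s)$ be a proper real-rational $m\times m$ matrix with $\sup_{\omega\in\mathbb R}\|F(\mathrm i\omega)\|<1$. Suppose it has a realization whose state matrix has eigenvalues $-1/t_1,\dots,-1/t_N$, with $\operatorname{Re}t_l>0$. Then there is a rational $m\times m$ matrix $F_c$, invertible for $\operatorname{Re}s\ge0$, such that $U=[F;F_c]$ has a realization with the same state matrix and $U^*U=I$ on the imaginary axis. Moreover,
$$U(s)=\prod_{l\in\mathcal I}\big(I+(b_l(s)-1)h_lh_l^*\big)\,U(0),\qquad b_l(s)=\frac{1-\bar t_ls}{1+t_ls},$$
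for an ordered subset $\mathcal I\subseteq\{1,\dots,N\}$ and unit vectors $h_l\in\mathbb C^{2m}$. □

**Lemma II.2 (Angular Metric [20]).** The sum of the principal angles is a metric on the $m$-dimensional subspaces of $\mathbb C^{2m}$. □

## III. Problem Formulation

The plant is that of [1]:
$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad y_k=Cx_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $w_k\in\mathbb R^r$. Its steady-state gains are $G=C(I-A)^{-1}B$ and $H=C(I-A)^{-1}E$.

**Assumption 1 (Plant).** The matrix $A$ is Schur stable, $(A,B)$ is controllable, and $C$ and $E$ have full column rank. □

**Assumption 2 (Disturbance).** For a known $\rho\in[0,1]$, we have $w_k=\rho w_{k-1}+\sigma\varepsilon_k$, where the $\varepsilon_k$ are independent standard Gaussian vectors. The experiment starts at rest: $x_0=0$, and all signals vanish at negative times. □

Define $d_k=x_k-\rho x_{k-1}$ and $v_k=u_k-\rho u_{k-1}$, so that
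$$d_{k+1}=Ad_k+Bv_k+\sigma E\varepsilon_k. \tag{2}$$
Let $D,D_+,V,\Xi$ have columns $d_k,d_{k+1},v_k,\varepsilon_k$ for $k=0,\dots,T-1$. The matrices $R=CD$ and $R^{\rm diff}=C(D_+-D)$ are computed from measured outputs. Consider the estimate
$$\hat G=RM,\qquad\text{where}\quad R^{\rm diff}M=0,\quad VM=I. \tag{3}$$
The cases $\rho=0$ and $\rho=1$ are the two formulas of [1]. By (2), every solution $M$ satisfies $(I-A)DM=B+\sigma E\Xi M$. Hence
$$\hat G-G=\sigma H\Xi M. \tag{4}$$

For a fixed $M$, the right side has mean square $\sigma^2\|H\|_F^2\|M\|_F^2$. For noise-free data, scaling the input scales $M$ inversely. With $\|u\|^2=\sum_{k<T}\|u_k\|^2$, we therefore define the *optimal noise gain*
$$\Gamma_\rho:=\inf\ \|M\|_F\,\|u\|. \tag{5}$$
The infimum is over all lengths $T$, all inputs, and all $M$ that satisfy (3) for the noise-free trajectory. Theorem IV.4 gives its precise statistical meaning.

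For $\rho<1$, the benchmark is the step test, which applies each unit coordinate vector for $T/m$ samples and averages the output. The output noise has spectral density $\sigma^2HH^\top/(1-\rho)^2$ at frequency zero. Thus
$$T\,\mathbb E\|\hat G_{\rm step}-G\|_F^2\to\sigma^2\|H\|_F^2\,\Gamma_{\rm step}^2,\qquad \Gamma_{\rm step}:=\frac{m}{1-\rho}. \tag{6}$$
Our goal is to compute $\Gamma_\rho$ and compare it with $\Gamma_{\rm step}$.

**Remark 1 (Effect on the Controller).** Suppose the controller of [1] is run with $\hat G$ to minimize $f(u)=\phi(u)+\psi(Gu+Hw)$ for a constant $w$. Its equilibria satisfy $\nabla f(u)=(G-\hat G)^\top\nabla\psi(y)$. Under the Polyak–Łojasiewicz inequality with constant $\mu$, their excess cost is at most $\|\hat G-G\|^2\|\nabla\psi(y)\|^2/(2\mu)$. □

## IV. Optimal Experiments for the Steady-State Gain

Let $N=n+m$, and define
$$\mathcal A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad \mathcal B=\begin{bmatrix}0\\I\end{bmatrix},\quad J=(I-\mathcal A)^{-1}\mathcal B,\quad \mathcal T=(I-\mathcal A)^{-1}-\tfrac12I.$$
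The eigenvalues $\tau_1,\dots,\tau_N$ of $\mathcal T$ are what we call the plant's time constants. They are the numbers $\tau(a)$ for the eigenvalues $a$ of $A$, together with $m$ copies of $\tau(0)=1/2$. The pair $(\mathcal A,\mathcal B)$ is controllable, and hence so is $(\mathcal T,J)$.

Put $z_k=(d_k,v_k)$ and $Z=[D;V]$. Since $J=[(I-A)^{-1}B;I]$, the constraints in (3) are equivalent to $ZM=J$ for noise-free data. The transfer matrix from $u$ to $z$ is
$$W(\zeta)=(\zeta-\rho)(\zeta I-\mathcal A)^{-1}\mathcal B=\Big(1-\rho+\frac{1+\rho}{2}\,p\Big)(I+p\mathcal T)^{-1}J,\qquad p=2\,\frac{\zeta-1}{\zeta+1}. \tag{7}$$
The second form follows from $\zeta I-\mathcal A=(I-\mathcal A)\big(\tfrac{\zeta+1}{2}I+(\zeta-1)\mathcal T\big)$.

### A. Disturbances with a Finite Time Constant

For $\rho<1$, set
$$\tau_w:=\tau(\rho),\qquad t_l:=\tau_l/\tau_w,\qquad \Phi:=\sum_{l=1}^N\chi(t_l).$$

**Theorem IV.1 (Arcsine Law).** Let Assumption 1 hold and let $\rho\in[0,1)$.

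(i) For any number of inputs,
$$\Gamma_\rho\le\Gamma_{\rm step}\,\sin\min\{\Phi/m,\ \pi/2\}. \tag{8}$$

(ii) Equality holds for every single-input plant, and for $m$ decoupled copies of any single-input plant.

(iii) Suppose $m=1$ and $\Phi<\pi/2$. Let $\beta_l=\arcsin t_l$ and
$$\vartheta(\nu)=\sum_{l=1}^N\arg(1+\mathrm i\nu\tan\beta_l).$$
For $1\le j\le\lfloor N/2\rfloor$, the equation $\vartheta(\nu_j)=(j-\frac12)\pi$ has a unique positive solution, and $\nu_j>1$. Put $\omega_j=(\nu_j^2-1)^{1/2}$. The infimum (5) is approached by long sinusoidal experiments with frequencies and energy fractions
$$\Omega_j=2\arctan\frac{\omega_j}{2\tau_w},\qquad \frac{2\cot\Phi}{\omega_j^2\,\vartheta'(\nu_j)},$$
respectively. If $N$ is odd, the remaining energy is placed at frequency $\pi$. □

The proof uses a dual description of (5). A *decomposition* of $J$ is a finite sum
$$J=\sum_j\operatorname{Re}\big(W(\zeta_j)b_jc_j^*\big),\qquad|\zeta_j|=1,\quad b_j,c_j\in\mathbb C^m. \tag{9}$$
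Its *cost* is $\sum_j\|b_j\|\|c_j\|$.

**Lemma IV.2 (Duality).** For every $\rho\in[0,1]$,
$$\Gamma_\rho=\max\{\operatorname{tr}(LJ):L\in\mathbb R^{m\times N},\ \|LW\|_\infty\le1\}. \tag{10}$$
This is also the least cost of a decomposition. The cost of any decomposition is the limit of $\|M\|_F\|u\|$ along experiments in which $Z$ has full row rank and the energy at $\zeta_j$ is asymptotically proportional to $\|b_j\|\|c_j\|$. □

*Proof.* By controllability, $L\mapsto\|LW\|_\infty$ is a norm, so the maximum in (10) is attained. Call it $\gamma$. If $L$ is feasible and $ZM=J$, then causality and Parseval's identity give
$$\operatorname{tr}(LJ)=\operatorname{tr}(LZM)\le\|LZ\|_F\|M\|_F\le\|u\|\|M\|_F.$$
Thus $\gamma\le\Gamma_\rho$.

Let $\mathcal K$ be the convex hull of the matrices $\operatorname{Re}(W(\zeta)bc^*)$ with $|\zeta|=1$ and $\|b\|,\|c\|\le1$. It is compact, and $\max_{X\in\mathcal K}\operatorname{tr}(LX)=\|LW\|_\infty$. The separation theorem gives $J\in\gamma\mathcal K$, so some decomposition has cost at most $\gamma$. It remains to prove the last claim.

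Take any decomposition. A term with $\zeta_j=\pm1$ can be split into two terms with real vectors without increasing the cost. If this lowers the cost, the construction below does at least as well, and the claimed limit is recovered by scaling up $M$'s component in $\ker Z$. Rescale so that $\|b_j\|=\|c_j\|$.

Begin the experiment with a fixed segment on which $Z$ has full row rank. One exists by [4, Corollary 2], since $v$ can be chosen persistently exciting of order $n+1$. Then, for each $j$, append a segment of length $\ell$ whose inputs and rows of $M$ are
$$u_k=\sqrt2\operatorname{Re}(b_j\zeta_j^k),\qquad M_k=\ell^{-1}\sqrt2\operatorname{Re}(c_j\zeta_j^k)^\top.$$
Omit both factors $\sqrt2$ when $\zeta_j=\pm1$.

Transients decay geometrically, and the sums $\sum_k\zeta_j^{2k}$ are bounded for nonreal $\zeta_j$. These segments therefore contribute $J+O(1/\ell)$ to $ZM$. Rows of size $O(1/\ell)$ on the first segment cancel the residual. Finally,
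$$\|u\|^2=\ell\sum_j\|b_j\|^2+O(1),\qquad\|M\|_F^2=\ell^{-1}\sum_j\|c_j\|^2+O(\ell^{-2}),$$
and the claim follows as $\ell\to\infty$. ■

*Proof of Theorem IV.1.* With $s=\tau_wp$, equation (7) becomes
$$W=(1-\rho)(1+s)(I+s\mathcal T/\tau_w)^{-1}J.$$
The unit circle corresponds to the extended imaginary axis, with $e^{\mathrm i\Omega}\mapsto s=2\mathrm i\tau_w\tan(\Omega/2)$.

*Part (i).* By scaling, it suffices to bound $\operatorname{tr}(LJ)$ when $\|LW\|_\infty<1$. Define
$$F(s)=(1-\rho)(1-s)L(I+s\mathcal T/\tau_w)^{-1}J.$$
Since $|1-s|=|1+s|$ on the imaginary axis, Lemma II.1 applies to $F$. We have $F(1)=0$, so $U(1)$ has column space $\{0\}\times\mathbb C^m$. The matrix $U(0)$ is an isometry with upper block $(1-\rho)LJ$. Consequently, if $\alpha_1,\dots,\alpha_m$ are the principal angles between the column spaces of $U(0)$ and $U(1)$, the numbers $\sin\alpha_j$ are the singular values of $(1-\rho)LJ$.

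The matrix $U(1)$ is obtained from $U(0)$ by successively applying factors $\Pi=I+(b-1)hh^*$, where $b=b_l(1)$. All partial products have rank $m$, because the final one does. We bound how far one factor moves an intermediate column space $\mathcal V$.

The subspace $\mathcal V_0=\mathcal V\cap h^\perp$ is fixed. If $\mathcal V_0\ne\mathcal V$, let $x$ be a unit vector spanning its orthogonal complement in $\mathcal V$. Both $x$ and $\Pi x$ are orthogonal to $\mathcal V_0$. So the only principal angle between $\mathcal V$ and $\Pi\mathcal V$ that can be nonzero is the angle $\alpha$ between the lines through $x$ and $\Pi x$.

Let $\kappa=|h^*x|^2$. If $\kappa=1$, then $\alpha=0$. Otherwise, the Cauchy–Schwarz inequality gives
$$\sin^2\alpha=\frac{|1-b|^2\kappa(1-\kappa)}{1-\kappa+|b|^2\kappa}=\frac{|1-b|^2}{\frac1\kappa+\frac{|b|^2}{1-\kappa}}\le\frac{|1-b|^2}{(1+|b|)^2}.$$
For $b=(1-\bar t_l)/(1+t_l)$,
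$$\frac{|1-b|}{1+|b|}=\frac{2\operatorname{Re}t_l}{|1+t_l|+|1-t_l|}=\sin\chi(t_l).$$
Hence $\alpha\le\chi(t_l)$, and Lemma II.2 yields $\sum_j\alpha_j\le\Phi$. By concavity of the sine,
$$(1-\rho)\operatorname{tr}(LJ)\le\sum_j\sin\alpha_j\le m\sin\min\{\Phi/m,\pi/2\}.$$
Together with (10), this proves (8).

*Part (ii).* Let $m=1$ and $q(s)=\prod_l(1+t_ls)$. By controllability, the functions $LW$ are exactly the functions $F_f(s):=(1+s)f(s)/q(s)$, where $f$ is a real polynomial of degree less than $N$. Therefore
$$(1-\rho)\Gamma_\rho=\max\big\{f(0):(1+\omega^2)|f(\mathrm i\omega)|^2\le|q(\mathrm i\omega)|^2\ \text{ for all }\omega\in\mathbb R\big\}. \tag{11}$$

Suppose first that $\Phi<\pi/2$. Then no $t_l$ lies in $[1,\infty)$. The numbers $\beta_l=\arcsin t_l$ are closed under conjugation, have real parts in $(0,\pi/2)$, and sum to $\Phi$. Write
$$g(\nu):=\prod_l(\cos\beta_l+\mathrm i\nu\sin\beta_l)=P(\nu)+\mathrm iQ(\nu),$$
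where $P$ is a real even polynomial and $Q$ is a real odd polynomial. For $\nu^2=1+\omega^2$,
$$P(\nu)^2+Q(\nu)^2=g(\nu)g(-\nu)=\prod_l(1+t_l^2\omega^2)=|q(\mathrm i\omega)|^2. \tag{12}$$
Since $Q(\nu)/\nu$ is a polynomial in $\nu^2$, the relation $f_\star(\mathrm i\omega)=Q(\nu)/\nu$ defines a real even polynomial of degree less than $N$. It is feasible in (11) by (12). As $g(1)=e^{\mathrm i\Phi}$, we obtain $f_\star(0)=\sin\Phi$.

Suppose next that $\Phi\ge\pi/2$, and fix $\alpha\in(0,\pi/2)$. By continuity, $\sum_l\chi(\lambda t_l)=\alpha$ for some $\lambda\in(0,1)$. The preceding construction for $q(\lambda s)$ gives a polynomial $f_\lambda$ with $f_\lambda(0)=\sin\alpha$. Then $f(s)=f_\lambda(s/\lambda)$ satisfies
$$(1+\omega^2/\lambda^2)|f(\mathrm i\omega)|^2\le|q(\mathrm i\omega)|^2,$$
so it is feasible in (11). Letting $\alpha\to\pi/2$ proves equality in (8).

For $m$ decoupled copies, $\Phi$ is multiplied by $m$. Using the optimal single-input $L$ on each copy in (10) again gives equality.

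*Part (iii).* Since $\operatorname{Re}\tan\beta_l>0$,
$$\vartheta'(\nu)=\sum_l\frac{\operatorname{Re}\tan\beta_l}{|1+\mathrm i\nu\tan\beta_l|^2}>0.$$
Conjugation symmetry gives $g=|g|e^{\mathrm i\vartheta}$ and $\vartheta(\infty)=N\pi/2$. It also gives $\vartheta(1)=\Phi$, because $\arg(1+\mathrm i\tan\beta_l)=\operatorname{Re}\beta_l-\arg\cos\beta_l$. Thus the $\nu_j$ exist, are unique, and exceed $1$.

The even polynomial $\tilde P(\omega)=P(\sqrt{1+\omega^2})$ has degree at most $2\lfloor N/2\rfloor$, and $\tilde P(0)=\cos\Phi>0$. Its zeros are therefore exactly the points $\pm\omega_j$, and they are simple. For $\deg f<N$, evaluating the partial fraction expansion of $f(\mathrm i\omega)/\tilde P(\omega)$ at zero gives
$$f(0)=\cos\Phi\left[\lim_{\omega\to\infty}\frac{f(\mathrm i\omega)}{\tilde P(\omega)}-\sum_j\frac{f(\mathrm i\omega_j)+f(-\mathrm i\omega_j)}{\omega_j\tilde P'(\omega_j)}\right]. \tag{13}$$
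The limit is zero for even $N$ and is a fixed multiple of $F_f(\infty)$ for odd $N$. So (13) has the form $f(0)=\sum_\omega c_\omega F_f(\mathrm i\omega)$, with nodes $\pm\omega_j$ and, for odd $N$, the node $\infty$. Applied to each entry of $W$, it gives a decomposition of $J$ with cost $\sum_\omega|c_\omega|/(1-\rho)$.

To compute this cost, insert $f_\star$. By (12), $|F_{f_\star}|=1$ at every node. Since $P'(\nu_j)=-Q(\nu_j)\vartheta'(\nu_j)$, each of the nodes $\pm\omega_j$ contributes
$$\frac{\cos\Phi}{\omega_j^2\vartheta'(\nu_j)}>0$$
to (13). For odd $N$, the node $\infty$ contributes $\cos\Phi\,\lim_{\nu\to\infty}\tan\vartheta(\nu)/\nu\ge0$. Each contribution therefore equals $|c_\omega|$, and they sum to $f_\star(0)=\sin\Phi$. The decomposition is optimal, and Lemma IV.2 gives the stated energy fractions. ■

Theorem IV.1 shows that a step test is suboptimal whenever $\Phi<m\pi/2$, whatever the input matrix. For one input, this condition is also necessary. The proof explains why arcsines add: each pole turns a subspace through an angle of at most $\chi(t_l)$, and the step test can be optimal only if these turns add up to $m$ right angles.

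### B. Random-Walk Disturbances

At $\rho=1$, averaging a step response no longer converges, and (3) is the differenced formula of [1]. In this case the optimum has a closed form for every multivariable plant.

**Theorem IV.3 (Sum of Time Constants).** Under Assumption 1,
$$\Gamma_1=\sum_{l=1}^N\tau_l=\operatorname{tr}\big((I-A)^{-1}\big)+\frac{m-n}{2}.$$
□

*Proof.* Both (9) and (10) are invariant under a change of basis in $\mathbb R^N$. Choose the basis in which the controllability Gramian is the identity, so that $\mathcal A\mathcal A^\top+\mathcal B\mathcal B^\top=I$. Then
$$\mathcal T+\mathcal T^\top=(I-\mathcal A)^{-1}(I-\mathcal A\mathcal A^\top)(I-\mathcal A)^{-\top}=JJ^\top.$$
Hence $\mathcal T=K+JL$, where $L=J^\top/2$ and $K$ is skew-symmetric. By (7), $W(1)=0$, and elsewhere on the unit circle
$$W(\zeta)=(\lambda I+\mathcal T)^{-1}J,\qquad\lambda=\frac{\zeta+1}{2(\zeta-1)}\in\mathrm i\mathbb R.$$

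For $h=W(\zeta)b$, we have $(\lambda I+K)h=J(b-Lh)$. Multiplying by $h^*$ and taking real parts gives $\|Lh\|^2=\operatorname{Re}\big((Lh)^*b\big)$, so $\|Lh\|\le\|b\|$. Thus $L$ is feasible in (10), and $\Gamma_1\ge\operatorname{tr}(LJ)=\operatorname{tr}\mathcal T$.

Conversely, let $h_1,\dots,h_N$ be orthonormal eigenvectors of $K$, with $Kh_j=-\lambda_jh_j$. Set $\zeta_j=(2\lambda_j+1)/(2\lambda_j-1)$, which has modulus one. Then $(\lambda_jI+\mathcal T)h_j=JLh_j$, that is, $h_j=W(\zeta_j)Lh_j$. Therefore
$$J=\sum_jh_jh_j^*J=\sum_jW(\zeta_j)(Lh_j)(2Lh_j)^*.$$
Taking real parts gives a decomposition with cost $2\|L\|_F^2=\operatorname{tr}\mathcal T$. ■

The proof also provides an optimal experiment. Its frequencies are the arguments of the $\zeta_j$, and its input directions are the vectors $Lh_j$.

**Remark 2 (The Two Formulas Compared).** For raw samples, $m=\operatorname{tr}(VM)\le\|u\|\|M\|_F$. Together with (8), this gives $\Gamma_0=m$ regardless of the dynamics. For differenced samples, every mode adds its time constant to $\Gamma_1$, even though no mode is explicitly estimated. □

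### C. Optimality Among All Experiments and Estimators

We now drop the restriction to formula (3) and to open-loop inputs. Fix a small $\delta>0$, and consider the plants $(A',B')$ with $\|[A'-A,\ B'-B]\|\le\delta$. Denote their gains by $G'$ and $H'$.

An experiment chooses $u_k$ as a measurable function of $y_0,\dots,y_k$ and an independent random seed. It must satisfy $\mathbb E\|u\|^2\le T$ for each of these plants. Let $\mathcal R(T,\delta)$ be the infimum, over experiments and estimators, of $\sup_{A',B'}\mathbb E\|\hat G-G'\|_F^2$. The designer may know $A,B,C,E,\rho$, and $\sigma$.

**Theorem IV.4 (Local Minimax Error).** Let Assumptions 1 and 2 hold. There is a constant $c$, independent of $\sigma$, such that for every $\sigma>0$,
$$\frac{\sigma^2\|H\|_F^2\Gamma_\rho^2}{(1+c\sigma)^2}\le\lim_{\delta\to0}\liminf_{T\to\infty}T\mathcal R(T,\delta)\le\lim_{\delta\to0}\limsup_{T\to\infty}T\mathcal R(T,\delta)\le\sigma^2\|H\|_F^2\Gamma_\rho^2.$$
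The upper bound is achieved, to any tolerance, by an open-loop experiment and formula (3), followed by projection onto a bounded set. □

*Proof.* The limits in $\delta$ exist by monotonicity. Projection onto a Frobenius ball containing all $G'$ cannot increase the error, so estimators may be taken bounded.

*Lower bound.* Let $L$ attain (10). Consider the plants $[A_\Theta,\ B_\Theta]=[A,\ B]+E\Theta L$, with $\Theta\in\mathbb R^{r\times m}$. Give $\Theta$ a smooth prior density $\pi_\delta$ with finite Fisher information, supported where $\|E\Theta L\|\le\delta$ and $\|\Theta\|\le\delta$. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $T$ and in the experiment.

By (2), the data are equivalent to the seed and the vectors
$$E^\dagger(d_{k+1}-Ad_k-Bv_k)=\Theta Lz_k+\sigma\varepsilon_k.$$
Here $z_k$ is a function of the seed and the earlier vectors, and this function does not depend on $\Theta$. The score is thus the martingale sum $S=\sigma^{-1}\sum_k\varepsilon_k(Lz_k)^\top$, and
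$$\mathbb E\|HS\|_F^2=\sigma^{-2}\|H\|_F^2\,\mathbb E\|LZ\|_F^2.$$

Along each sample path, $Lz$ is the sum of the responses to $u$ and to $\sigma\varepsilon$. The first response has norm at most $(1+o(1))\|u\|$. Let $L_x$ consist of the first $n$ columns of $L$, and set $c^2=\sum_{j\ge0}\|L_xA^jE\|_F^2$. The second response has mean square at most $T\sigma^2(c^2+o(1))$. Minkowski's inequality gives
$$\mathbb E\|LZ\|_F^2\le T(1+c\sigma+o(1))^2.$$

The derivative of the gain $G_\Theta$ at zero is the map $\Theta\mapsto H\Theta LJ$. Integration by parts in $\Theta$ therefore yields
$$\mathbb E\big\langle\hat G-G_\Theta,\ H(S+\nabla\log\pi_\delta)\big\rangle_F=\mathbb E\operatorname{div}_\Theta(H^\top G_\Theta)=\|H\|_F^2\operatorname{tr}(LJ)+o(1).$$
Since $\mathbb E[S\mid\Theta]=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat G-G_\Theta\|_F^2\ge\frac{\big(\|H\|_F^2\Gamma_\rho+o(1)\big)^2}{\sigma^{-2}\|H\|_F^2\,T(1+c\sigma+o(1))^2+\mathbb E\|H\nabla\log\pi_\delta\|_F^2}.$$
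Multiply by $T$, let $T\to\infty$, and then let $\delta\to0$.

*Upper bound.* Fix $\eta>0$. Lemma IV.2 provides an input $u^0$ of some length $T_0$, scaled so that $\|u^0\|^2=T_0$, whose noise-free matrix $Z_0$ has full row rank and satisfies
$$T_0\|Z_0^\dagger J\|_F^2\le\Gamma_\rho^2+\eta.$$
Apply $\ell=\lfloor T/T_0\rfloor$ consecutive blocks $s_1u^0,\dots,s_\ell u^0$, with independent uniform signs $s_j$, and use only these samples. Set $\Psi=\ell^{-1}[s_1Z_0^\dagger;\dots;s_\ell Z_0^\dagger]$. We solve (3) with $M=\Psi Y$, and set $\hat G=0$ if there is no unique solution $Y$.

For the plant $(A',B')$, block $j$ of $Z$ equals $s_jZ_0'+\Delta_j$. Here $Z_0'=Z_0+O(\delta)$ is deterministic, and $\Delta_j$ depends only on the noise and the earlier signs. By stability, the $\Delta_j$ have uniformly bounded fourth moments. Burkholder's inequality bounds the fourth moment of $\ell^{-1}\sum_js_j\Delta_j$ by $O(\ell^{-2})$. The Gaussian matrix $\Xi\Psi$ obeys the same bound.

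For fixed $\delta$, it follows that
$$Z\Psi=I+O(\delta),\qquad\|\Xi\Psi\|\le\delta,$$
outside an event of probability $O(\ell^{-2})$, uniformly over the plants. When these estimates hold, the constraints in (3) read
$$\left(\begin{bmatrix}A-I&B\\0&I\end{bmatrix}+O(\delta)\right)Y=\begin{bmatrix}0\\I\end{bmatrix},$$
so $Y=J+O(\delta)$. By (4), the error is then $\sigma H'\Xi\Psi Y$. Moreover,
$$\mathbb E\|H\Xi\Psi J\|_F^2=\ell^{-1}\|H\|_F^2\|Z_0^\dagger J\|_F^2,\qquad\mathbb E\|\Xi\Psi\|_F^2=O(\ell^{-1}).$$
After projection, the exceptional event contributes $O(\ell^{-2})$ to the mean-square error. Thus
$$\limsup_{T\to\infty}T\mathcal R(T,\delta)\le\sigma^2\|H\|_F^2(\Gamma_\rho^2+\eta)+O(\delta).$$
Let $\delta\to0$ and then $\eta\to0$. ■

Comparison with (6) shows that, when $\Phi<m\pi/2$, formula (3) improves on the step test at every noise level. As $\sigma\to0$, the ratio of the two bounds tends to one. In that limit, neither feedback nor explicit system identification improves on (3).

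## V. Illustrative Examples

The values below are evaluations of closed-form expressions.

**First-order plant.** Let $n=m=1$, with pole $a$. The time constants are $1/2$ and $\tau(a)$, so $\Gamma_\rho<\Gamma_{\rm step}$ exactly when
$$\tau_w^2>\tau(a)^2+\tfrac14.$$
The optimal input is then a single sinusoid with $\tan^2(\Omega_1/2)=\cos\Phi/(2\tau(a))$. For $a=0.9$ and $\rho=0.99$, we have $\tau(a)=9.5$, $\tau_w=99.5$, and $\Phi\approx0.1006$. The optimal period is about 14 samples. Asymptotically, a step test of equal power must run about 99 times longer to reach the same accuracy.

**Delay line.** Let $m=1$, $x_k=(u_{k-1},\dots,u_{k-n})$, and $\rho=1$. Theorem IV.3 gives $\Gamma_1^2=(n+1)^2/4$. For a white Gaussian input of unit variance, $ZZ^\top/T$ converges, after reordering, to the tridiagonal matrix $\Sigma$ with $2$ on the diagonal and $-1$ beside it. Here $J=\mathbf 1$ and $(\Sigma^{-1}\mathbf 1)_j=j(N+1-j)/2$. Even the minimum-norm $M$ therefore has
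$$\|M\|_F^2\|u\|^2\to\mathbf 1^\top\Sigma^{-1}\mathbf 1=\frac{(n+1)(n+2)(n+3)}{12}.$$
White excitation loses a factor of about $n/3$ relative to the optimum.

## VI. Conclusions

We determined how strongly the data-driven formula for the steady-state gain must amplify a correlated disturbance. For one input, a sum of arcsines decides whether a step test is optimal and gives the exact improvement when it is not. The same law is a sharp upper bound for several inputs. Under a random-walk disturbance, the optimum is the sum of the plant's time constants for any number of inputs.

The optimal experiments depend on the plant, so their optimality is local. The statistical bounds match only in the small-noise limit, and the constant $c$ depends on the plant. Open problems include a closed form for general coupled plants with $0<\rho<1$, the exact error at a fixed noise level, and the effect of noisy or partial state measurements.
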